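# Sharp Lower Bounds and an Optimal Estimator for Least Squares using a Random Projection and Loss Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinkage estimator of Sridhar, Pilanci and Özgür for sketched least squares uses the Gaussian sketch together with one exact value of the original objective. We ask how much can be gained from $k$ such values, taken at adaptively chosen points. Suppose there are $d$ variables, the sketch size is $m\gg d$, and the signal-to-noise ratio is at most $\rho$. For $jd<k<(j+1)d$, we show that the minimax relative prediction error is asymptotically
$$\frac{\rho}{\rho+d/m}\cdot\frac{\big((j+1)d-k\big)^{j+1}}{(j+1)!\;m^{j+1}}.$$
Thus slightly more than $jd$ function values give an error $(j+1)!$ times smaller than any method can guarantee from $j$ exact gradients. At high accuracy, the optimal contraction per $d$ evaluations is asymptotic to $(d/m)/\log(m/d)$, whereas the optimal iterative Hessian sketch contracts by $d/m$ per gradient. Our lower bound is non-asymptotic, is given by a delay equation, and holds for arbitrary adaptive linear measurements of the Gram matrix. It is attained by a James-Stein starting point followed by preconditioned Gauss-Seidel steps.

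## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ have rank $d<n$, let $y\in\mathbb R^n$, and consider
$$x_{LS}=\arg\min_x f(x),\qquad f(x)=\|Ax-y\|^2 .$$
A Gaussian sketch replaces the data by $SA$ and $Sy$, where $S\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries. The classical estimator $\widehat x$ minimizes $\|SAx-Sy\|^2$.

Sridhar, Pilanci and Özgür [1] treat the recovery of $x_{LS}$ as a statistical problem. They prove lower bounds for functions of $(SA,Sy)$, and they improve $\widehat x$ by a James-Stein factor. Their main estimator computes this factor from $f(\widehat x)$, which is not a function of the sketch. It therefore belongs to a larger class than the one covered by the lower bounds. They also give a variant without $f(\widehat x)$, which performs similarly in their experiments.

This raises a question: **what is an exact evaluation of the loss worth, once a sketch has been taken?** The question arises whenever the holder of the data releases a sketch and then scores candidate solutions. An evaluation also costs about as much as one more row of the sketch, namely one product with the data matrix.

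The obvious approach is to spend about $d$ evaluations on a finite difference gradient and to run an iterative sketching method. Each gradient then multiplies the error by $d/m$ [3]. We show that this approach is suboptimal, and we find the optimal error.

### 1.1 Our Contributions

Write $y^\perp=y-Ax_{LS}$, assumed nonzero. The relative prediction error and the signal-to-noise ratio (SNR) are
$$\operatorname{err}(x)=\frac{\|A(x-x_{LS})\|^2}{\|y^\perp\|^2},\qquad \rho(A,y)=\frac{\|Ax_{LS}\|^2}{\|y^\perp\|^2}.$$
Given a bound $\rho\in(0,\infty]$ on the SNR, put
$$\gamma=\frac dm,\qquad \beta=\frac{\rho}{\rho+\gamma}\quad(\beta=1\text{ if }\rho=\infty).$$

Our first result is a lower bound for every estimator that uses the sketch and $k$ evaluations. Up to small changes in its arguments, the bound is $\beta\,\Phi_\gamma(k/d)$, where
$$\Phi_\gamma(t)=\gamma\int_{t-1}^t\Phi_\gamma(s)\,ds\quad(t\ge0),\qquad \Phi_\gamma(t)=1\quad(t<0).\tag{1}$$
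For a fixed small $\gamma$, it applies up to a constant multiple of $d^2$ evaluations. This range has the best possible order, since $(d+1)(d+2)/2$ evaluations determine $f$.

Our second result is an explicit estimator that matches this bound. When $k=O(d)$ and $\gamma\to0$, we obtain the minimax error with its leading constant. Each of the first $d$ evaluations removes one dimension from the problem. After that, the error follows polynomial pieces of increasing degree. Prior knowledge of the SNR contributes exactly the James-Stein factor $\beta$ on every piece. When $d\ll k\ll d^2$, we obtain the optimal linear rate up to a factor that tends to one as $\gamma\to0$.

### 1.2 Previous Works

Without evaluations, the bounds of [1] agree to leading order when the SNR is large compared with $d/m$ and $A$ is well conditioned. Dicker [6] studies scalar shrinkage in the equivalent random design regression model. Epperly and Webber [5] identify the best embedding for sketch-and-solve.

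Sketches are used as preconditioners for gradient methods in [2, 4]. The closest sharp result is due to Lacotte and Pilanci [3]. For a fixed Gaussian sketch, they prove that the best contraction per gradient is $d/m$, among methods whose steps lie in the span of the preconditioned gradients. We impose no such restriction, and we obtain a strictly better rate per number received.

Lower bounds for randomized algorithms that use gradients or matrix-vector products appear in [7, 8, 9]. Dorn et al. [10] prove lower bounds for exact function values. They regard a value of a quadratic as a linear measurement of a random matrix, so that the posterior is the prior restricted to an affine subspace. We use the same observation. To our knowledge, this literature determines query counts only up to constant or logarithmic factors. A constant factor in $k$ already changes the power of $d/m$ in our formula.

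The Gauss-Seidel iteration is classical, and sequential updates with random couplings are studied in [11]. The constant $1/(j+1)!$ is a known moment of triangular Gaussian matrices [12]. The main new ingredient here is the proof that no adaptive strategy does better.

### 1.3 Organization

Section 2 describes the model and two tools. Section 3 states the lower bound. Section 4 presents the estimator, bounds its error, and compares the two bounds. Section 5 concludes, and Section 6 contains the proofs.

## 2 Background

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Hilbert-Schmidt norm. The letters $c,C$ denote positive absolute constants that may change between lines. Subscripts indicate any further dependence.

### 2.1 Gaussian Sketches and Loss Evaluations

By [1, Lemma 1],
$$\widehat x=x_{LS}+(SA)^\dagger Sy^\perp,\qquad Sy^\perp\sim\mathcal N\big(0,\|y^\perp\|^2I/m\big)\ \text{ independently of } SA.\tag{2}$$

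An *estimator with $k$ evaluations* observes $(SA,Sy)$, chooses points $x_1,\dots,x_k$ one at a time, receives each value $f(x_i)$, and returns $\widetilde x$. Its choices are arbitrary measurable functions of its observations and a random seed. Its best worst case error is
$$R(m,k,\rho)=\inf_{\widetilde x}\ \sup_{\rho(A,y)\le\rho}\ \mathbb E\operatorname{err}(\widetilde x).$$

Let $\Gamma=[A,-y]^T[A,-y]$. A *linear measurement* is a number $\operatorname{tr}(M\Gamma)$, where the estimator chooses the symmetric matrix $M$. A function value or a directional derivative is one linear measurement. A gradient is a batch of $d$ linear measurements.

### 2.2 A Delay Equation

**Lemma 1.** Let $0<\gamma<1$ and $t\ge0$.

(a) $\Phi_\gamma$ is nonincreasing on $\mathbb R$, and $\Phi_{a\gamma}(t)\le a\,\Phi_\gamma(t)$ for $0<a\le1$.

(b) If $j=\lfloor t\rfloor$, then
$$0\le\Phi_\gamma(t)-\gamma^{j+1}\frac{(j+1-t)^{j+1}}{(j+1)!}\le\gamma^{j+2}.$$

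(c) Let $\lambda(\gamma)>0$ solve $\gamma(e^\lambda-1)=\lambda$. Then $e^{-\lambda(t+1)}\le\Phi_\gamma(t)\le e^{-\lambda t}$. As $\gamma\to0$,
$$\lambda(\gamma)=\log(1/\gamma)+\log\log(1/\gamma)+o(1).$$

### 2.3 Nearly Gaussian Vectors

The posterior distributions in our proof are not Gaussian. We control them with the following consequence of standard inequalities.

**Lemma 2.** Let $X$ have density $e^{-\mathcal V}$ on a bounded open convex subset of a Euclidean space, and suppose that the density is $C^2$ when extended by zero. Assume that $\nabla^2\mathcal V\succeq(1-\epsilon)I$ and $\mathbb E\nabla^2\mathcal V\preceq(1+\epsilon)I$, where $\epsilon\le1/2$. Then for every linear map $F$ and every $u\ge1$, with probability at least $1-2e^{-u^2}$,
$$\Big|\,\|F(X-\mathbb EX)\|-\|F\|_F\Big|\le\epsilon\|F\|_F+4u\|F\|.$$

## 3 Error Lower Bounds with Loss Evaluations

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Suppose that $0<\epsilon\le c$ and
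$$\gamma\le\epsilon^4,\qquad (k+d\log d)\log(1/\gamma)\le c\,\epsilon^4d^2.\tag{3}$$
Let $\rho\in(0,\infty]$, and let $\widetilde x$ use the sketch and $k$ adaptive linear measurements. Then there is an instance with $\rho(A,y)\le\rho$ and $\|A^TA-I\|\le\epsilon$ on which, with probability at least $1-C/d$,
$$\operatorname{err}(\widetilde x)\ \ge\ \beta\,\Phi_{(1-C\epsilon)\gamma}\big((1+C\epsilon)k/d\big).\tag{4}$$
If $k=jd$ and the measurements are submitted in $j$ batches of size $d$, the same statement holds with
$$\operatorname{err}(\widetilde x)\ \ge\ \beta\,\big((1-C\epsilon)\gamma\big)^{j+1}.\tag{5}$$

The proof follows a $d\times d$ matrix that describes the remaining uncertainty about the gradient at $x_{LS}$. Suppose that its trace is $w$ when a measurement is chosen. The estimator then does not know the location of $x_{LS}$ to within squared distance $w$. Since each entry of the Hessian is still uncertain with variance about $1/m$, we can show that almost all eigenvalues of the matrix are at least about $w/m$.

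Each later measurement is a rank one update, so it can destroy only one of these eigenvalue bounds. After $\ell$ measurements, the $i$-th smallest eigenvalue is therefore at least about $w_{\ell-i}/m$. Summing over $i$ gives
$$w_\ell\gtrsim\frac1m\,(w_{\ell-1}+\dots+w_{\ell-d}),$$
which is a discrete form of (1).

The first step of this argument requires the uncertainty to be spread over many directions. We enforce this by giving the estimator some measurements for free, and we prove that few are needed.

## 4 A Shrinkage Gauss-Seidel Estimator for Least Squares

### 4.1 The Improved Estimator

The estimator has two parameters: a number of blocks $J$ and a finite difference parameter $\delta>0$.

We may assume that $J$ divides $d$. Otherwise, add fewer than $J$ dummy variables $u$ and work with $f(x)+\|u\|^2$. The sketch of this problem is obtained by appending independent Gaussian columns to $SA$. Its residual and SNR are unchanged, and discarding $u$ at the end cannot increase the error.

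1. Set $x=\beta\widehat x$ and $\widehat\delta=\delta\,\|SA\widehat x-Sy\|$.
2. Draw a Haar orthogonal matrix $O$. Let $v_1,\dots,v_d$ be the columns of $V=(A^TS^TSA)^{-1/2}O$. Divide the indices into $J$ consecutive blocks of equal size.
3. Visit the blocks cyclically, for $q=\lfloor k/(d/J+1)\rfloor$ steps. At block $\mathcal I$, update
$$x\leftarrow x-\sum_{i\in\mathcal I}\frac{f(x+\widehat\delta v_i)-f(x)}{2\widehat\delta}\,v_i .$$
4. Return the final point, $\widehat x_{GS}$.

The factor $\beta$ is the population version of the shrinkage factor in [1]. With $J=1$, the iteration is a finite difference form of the iterative Hessian sketch with a fixed sketch. With larger $J$, later blocks are measured at points that earlier blocks have already improved. A full sweep costs only $J-1$ more evaluations.

### 4.2 Upper Bound on Error

**Theorem 4.** The following bounds hold uniformly over $\rho\in(0,\infty]$ and over all instances with $\rho(A,y)\le\rho$. In each, $\delta$ is sufficiently small in terms of $d,m,k,J,\rho$.

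(a) Fix $j\ge0$ and $J\ge1$. Let $d\to\infty$, $\gamma\to0$ and $k/d\to t\in[j,j+1)$. If $j\ge1$, assume also that $k-jd\to\infty$. Then
$$\mathbb E\operatorname{err}(\widehat x_{GS})\le\beta\gamma^{j+1}\left(\frac{(j+1-t)^{j+1}}{(j+1)!}+\frac{C_j}{\sqrt J}+o(1)\right).$$

(b) Fix $\eta\in(0,1)$. Let $d\to\infty$ while $d/m$ tends to a constant $\gamma>0$ that is sufficiently small in terms of $\eta$. Put
$$J=\lceil\log^2(1/\gamma)\rceil,\qquad \mu=\log(1/\gamma)+\log\log(1/\gamma)-\eta.$$
Then for any sequence of budgets $k$, with probability $1-o(1)$,
$$\operatorname{err}(\widehat x_{GS})\le C_{\gamma,\eta}\,\beta\,\exp\Big(-\frac{\mu k}{d+2J}\Big).$$

### 4.3 Matching the Upper and Lower Bounds

**Theorem 5.**

(a) In the regime of Theorem 4(a), assume that $\log m=o(d/\log d)$. Then, uniformly in $\rho\in(0,\infty]$,
$$\boxed{\,R(m,k,\rho)=(1+o(1))\,\frac{\rho}{\rho+d/m}\cdot\frac{\big((j+1)d-k\big)^{j+1}}{(j+1)!\;m^{j+1}}\,}$$

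(b) Let $k^*(\Delta)$ be the smallest number of evaluations with which some estimator achieves $\operatorname{err}(\widetilde x)\le\beta\Delta$ with probability at least $2/3$, on every instance with $\rho(A,y)\le\rho$. Let $d\to\infty$ and $d/m\to\gamma$, where $\gamma>0$ is small. Let $\Delta\to0$ with $\log(1/\Delta)=o(d)$. Then every limit point of $d\log(1/\Delta)/k^*(\Delta)$ equals
$$\log(1/\gamma)+\log\log(1/\gamma)+o_\gamma(1),$$
where $o_\gamma(1)$ is bounded by a function of $\gamma$ that tends to zero with $\gamma$.

Both statements remain true if evaluations are replaced by arbitrary linear measurements.

Some cases of part (a) are shown below.

| Evaluations | Asymptotic minimax error |
|---|---|
| $k=o(d)$ | $\beta\,d/m$ |
| $0<\lim k/d<1$ | $\beta\,(d-k)/m$ |
| $1<\lim k/d<2$ | $\beta\,(2d-k)^2/(2m^2)$ |
| $2<\lim k/d<3$ | $\beta\,(3d-k)^3/(6m^3)$ |

The first row is the leading term of the upper bound stated in [1]. Hence the single evaluation used there has no first order value in the worst case, and neither do $o(d)$ evaluations.

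Now take $k=jd+\lceil\sqrt d\,\rceil$. The minimax error is asymptotic to $\beta\gamma^{j+1}/(j+1)!$. By (5), every method based on $j$ gradients has worst case error at least $(1-o(1))\beta\gamma^{j+1}$. The two methods receive essentially the same number of real values. The factorial gain comes from choosing these values sequentially.

## 5 Conclusion and Further Directions

For $m\gg d$, the optimal error has a simple structure. The SNR bound contributes the James-Stein factor, and the sketch and the evaluations act through the delay equation (1). To leading order, plain function values are as useful as any linear measurements of the Gram matrix.

These results count information. When the full matrix is at hand, a gradient and a function value both cost $O(nd)$ operations, so we claim no improvement in running time in that setting. We also assume exact evaluations, and it would be useful to know how the answer changes with limited precision.

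For a fixed ratio $m/d$, our upper and lower rates do not coincide exactly. Their ratio tends to one only as $m/d$ grows. Finding the exact rate for a ratio such as $m=2d$ remains open.

## References

[1] S. Sridhar, M. Pilanci and A. Özgür, "Lower bounds and a near-optimal shrinkage estimator for least squares using random projections," arXiv:2006.08160, 2020.

[2] M. Pilanci and M. J. Wainwright, "Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares," *J. Mach. Learn. Res.*, vol. 17, 2016.

[3] J. Lacotte and M. Pilanci, "Optimal randomized first-order methods for least-squares problems," arXiv:2002.09488, 2020.

[4] V. Rokhlin and M. Tygert, "A fast randomized algorithm for overdetermined linear least-squares regression," *Proc. Natl. Acad. Sci.*, vol. 105, 2008.

[5] E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096, 2026.

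[6] L. Dicker, "Dense signals, linear estimators, and out-of-sample prediction for high-dimensional linear models," arXiv:1102.2952.

[7] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

[8] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[9] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874, 2026.

[10] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov, "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems," arXiv:2610.00345, 2026.

[11] B. Çakmak and M. Opper, "Analysis of random sequential message passing algorithms for approximate inference," *J. Stat. Mech.*, 2022.

[12] K. Dykema and U. Haagerup, "DT-operators and decomposability of Voiculescu's circular operator," *Amer. J. Math.*, vol. 126, 2004.

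[13] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems," *J. Funct. Anal.*, vol. 22, 1976.

[14] M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.

[15] H. Schultz, "Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases," *Probab. Theory Related Fields*, vol. 131, 2005.

[16] U. Haagerup and S. Thorbjørnsen, "A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group," *Ann. of Math.*, vol. 162, 2005.

[17] U. Haagerup, "An example of a non nuclear $C^*$-algebra which has the metric approximation property," *Invent. Math.*, vol. 50, 1979.

## 6 Proofs

### 6.1 Proof of Lemma 1

Let $u_1,u_2,\dots$ be independent and uniform on $[0,1]$. Let $\nu(t)$ be the least $i\ge0$ with $u_1+\dots+u_i>t$. Conditioning on $u_1$ shows that $\mathbb E\gamma^{\nu(t)}$ satisfies (1). The locally bounded solution is unique because $\gamma<1$. Thus $\Phi_\gamma(t)=\mathbb E\gamma^{\nu(t)}$.

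Part (a) follows because $\nu$ is nondecreasing and $\nu(t)\ge1$ for $t\ge0$. For part (b), we have $\nu(t)\ge j+1$, and
$$\mathbb P(\nu(t)=j+1)=\mathbb P\Big(\sum_{i\le j+1}(1-u_i)<j+1-t\Big)=\frac{(j+1-t)^{j+1}}{(j+1)!}.$$

For part (c), the sequence $\gamma^ie^{\lambda(u_1+\dots+u_i)}$ is a martingale with mean one, and it is bounded up to time $\nu(t)$. At that time the sum lies in $(t,t+1]$, so optional stopping gives both inequalities. The expansion of $\lambda$ follows from $e^\lambda=1+\lambda/\gamma$. ∎

### 6.2 Proof of Lemma 2

We use two facts about a density with $\nabla^2\mathcal V\succeq\kappa I$ on a convex set [13, 14]. Every 1-Lipschitz function $Z$ satisfies
$$\operatorname{Var}Z\le1/\kappa,\qquad \mathbb P(|Z-\mathbb EZ|>u)\le2e^{-\kappa u^2/2}.\tag{6}$$
In particular, $\operatorname{Cov}X\preceq(1-\epsilon)^{-1}I$.

Integration by parts has no boundary terms here. It gives
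$$\mathbb E[(X-\mathbb EX)\nabla\mathcal V^T]=I,\qquad \mathbb E[\nabla\mathcal V\,\nabla\mathcal V^T]=\mathbb E\nabla^2\mathcal V.$$
The Cauchy-Schwarz inequality then gives the Cramér-Rao bound $\operatorname{Cov}X\succeq(1+\epsilon)^{-1}I$.

Let $Z=\|F(X-\mathbb EX)\|$. By the two covariance bounds, $\sqrt{\mathbb EZ^2}$ is within $\epsilon\|F\|_F$ of $\|F\|_F$. By (6), $\mathbb EZ$ is within $\sqrt2\|F\|$ of $\sqrt{\mathbb EZ^2}$. Also by (6), $|Z-\mathbb EZ|\le2u\|F\|$ with probability at least $1-2e^{-u^2}$. ∎

### 6.3 Proof of Theorem 3

Let $p=d+1$, and let $\mathbb S$ be the space of symmetric $p\times p$ matrices with the trace inner product. The error and the law of the observations depend on the instance only through $\Gamma$. Since $n\ge p$, every positive definite $\Gamma$ comes from an instance.

We construct a prior on $\Gamma$ under which the SNR constraint and the claimed error bound hold together with probability at least $1-C/d$. Averaging then gives the required instance.

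**Step 1: The prior.** Put $\rho'=(1-\epsilon)^4\rho$ and $\alpha^2=\rho'/(\rho'+\gamma)$, with $\alpha=1$ if $\rho=\infty$. Then $\alpha^2\ge(1-\epsilon)^4\beta$. Let $D=\operatorname{diag}(1,\dots,1,\alpha)$ and
$$\Gamma=I+DHD .$$
Let $\varphi$ be the Gaussian probability density on $\mathbb S$ proportional to
$$\exp\Big(-\frac m4\big[(1+\epsilon)\|H\|_F^2-\|DHD\|_F^2\big]\Big).$$
We give $H$ the density proportional to $\varphi(H)\det(I-H^2/\epsilon^2)^3$ on $\{\|H\|<\epsilon\}$. Then $\|y^\perp\|^2=1/(\Gamma^{-1})_{pp}$ and all eigenvalues of $A^TA$ lie in $[1-\epsilon,1+\epsilon]$.

Suppose that $\rho<\infty$. The vector $-A^Ty$ is $\alpha$ times the first $d$ entries of the last column of $H$. The prior is even, and it is a log-concave function times $\exp(-d\|A^Ty\|^2/(2\rho'))$. By Prékopa's theorem, the marginal law of $A^Ty$ has the same two properties. Hence (6) gives $\|A^Ty\|\le(1+\epsilon)\sqrt{\rho'}$, except with probability $2e^{-\epsilon^2d/2}\le C/d$. On this event,
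$$\rho(A,y)\le\|A^Ty\|^2/(1-\epsilon)^2\le\rho .$$

The function $-3\log\det(I-H^2/\epsilon^2)$ is convex, and its Hessian has norm at most $Y=6(\epsilon-\|H\|)^{-2}$. We claim that
$$\mathbb EY\le C/\epsilon^2.\tag{7}$$
Under $\varphi$, the entries on and above the diagonal are independent, with variances at most $2/(\epsilon m)$. The mean of $\|H\|$ under $\varphi$ is therefore at most $C\sqrt{\gamma/\epsilon}\le\epsilon/4$. By (6),
$$\varphi(\|H\|>\epsilon/2)\le2e^{-\epsilon^3m/64}\le2e^{-d/(64\epsilon)}.$$
It follows that the normalizing constant of the prior is at least $\frac12(3/4)^{3p}$. We have $Y\le24/\epsilon^2$ when $\|H\|\le\epsilon/2$, and $Y\det(I-H^2/\epsilon^2)^3\le24/\epsilon^2$ on the whole support. Splitting the expectation at $\|H\|=\epsilon/2$ proves (7).

**Step 2: The posterior.** Let $\widehat\Gamma=[SA,-Sy]^T[SA,-Sy]$. Since $\sqrt\gamma\le\epsilon^2$, the standard bound on the singular values of a Gaussian matrix gives $\|\widehat\Gamma-I\|\le2\epsilon$, except with probability $2e^{-d}$.

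Up to a constant, the negative log-likelihood of the sketch is $\frac m2(\log\det\Gamma+\operatorname{tr}\Gamma^{-1}\widehat\Gamma)$. Perturb $H$ in a direction $K$, and put $K'=DKD$. When $\|\widehat\Gamma-I\|\le2\epsilon$, the second derivative is
$$\frac m2\Big[2\operatorname{tr}(\Gamma^{-1}K'\Gamma^{-1}K'\Gamma^{-1}\widehat\Gamma)-\operatorname{tr}(\Gamma^{-1}K'\Gamma^{-1}K')\Big]=\frac m2\,(1\pm C\epsilon)\|K'\|_F^2 .$$
After adding the prior, the density $e^{-\mathcal V}$ of $H$ given the sketch satisfies
$$\frac m2(1-C\epsilon)I\preceq\nabla^2\mathcal V\preceq\Big(\frac m2(1+C\epsilon)+Y\Big)I.\tag{8}$$

A linear measurement of $\Gamma$ is equivalent to one of $H$. Consider any adaptive sequence of measurements $\langle M_1,H\rangle,\langle M_2,H\rangle,\dots$. Let $\mathcal F_s$ be generated by the sketch, the seed and the first $s$ answers. Let $P_s$ be the projection onto the orthogonal complement of $M_1,\dots,M_s$, and put $\overline H_s=\mathbb E[H\mid\mathcal F_s]$.

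Each $M_s$ is $\mathcal F_{s-1}$-measurable. By induction and Fubini's theorem, the law of $H$ given $\mathcal F_s$ has density proportional to $e^{-\mathcal V}$ on the affine space consistent with the answers. The cubed determinant makes this density $C^2$ when extended by zero.

Call time $s$ *regular* if $\|\widehat\Gamma-I\|\le2\epsilon$ and $\mathbb E[Y\mid\mathcal F_s]\le\epsilon m$. By (7) and Doob's maximal inequality, all times are regular, except with probability $2e^{-d}+C/(\epsilon^3m)\le C/d$.

At a regular time, (8) allows us to apply Lemma 2 to $\sqrt{m/2}\,H$ on the affine space. Let $F$ be any $\mathcal F_s$-measurable linear map on $\mathbb S$, and put $\widetilde F=\sqrt{2/m}\,FP_s$. With conditional probability at least $1-2d^{-4}$,
$$\Big|\,\|F(H-\overline H_s)\|-\|\widetilde F\|_F\Big|\le C\epsilon\|\widetilde F\|_F+C\sqrt{\log d}\,\|\widetilde F\|.\tag{9}$$

**Step 3: The uncertainty operator and the free measurements.** Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^p$. For $z\in\mathbb R^p$, let $L_z:\mathbb S\to\mathbb R^d$ send $K$ to the first $d$ coordinates of $Kz$. Its adjoint is $L_z^*u=\frac12(uz^T+zu^T)$. Therefore
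$$\tfrac12\|z\|^2I\preceq L_zL_z^*\preceq\|z\|^2I,\qquad \|L_z\|_F^2\le\tfrac p2\|z\|^2.\tag{10}$$
In this notation,
$$A^T(Ax-y)=x+L_{(x,\alpha)}H .$$

At time $s$, let $\overline x$ solve $\overline x+L_{(\overline x,\alpha)}\overline H_s=0$. The solution exists and is unique because $\|\overline H_s\|\le\epsilon$. Put
$$\overline z=(\overline x,\alpha),\qquad g=A^T(A\overline x-y)=L_{\overline z}(H-\overline H_s),\qquad v=x_{LS}-\overline x .$$
Since $v=-(A^TA)^{-1}g$, we have
$$\|v+g\|\le2\epsilon\|g\|.\tag{11}$$

Define
$$B_s=\sqrt{2/m}\,L_{(x_{LS},\alpha)}P_s,\qquad \overline B_s=\sqrt{2/m}\,L_{\overline z}P_s,$$
and write
$$\tau_s=\|B_s\|_F^2,\qquad a=\|\overline B_s\|_F,\qquad b=\|\overline B_s\|.$$
The operator $\overline B_s$ is $\mathcal F_s$-measurable. The operator $B_s$ is not, but each measurement subtracts a positive semidefinite matrix of rank at most one from $B_sB_s^*$. By (10),
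$$\|B_s-\overline B_s\|\le\sqrt{2/m}\,\|v\|,\qquad \|B_s-\overline B_s\|_F\le\sqrt{p/m}\,\|v\|.\tag{12}$$
We list singular values in increasing order, $\sigma_1\le\dots\le\sigma_d$.

Set
$$h=\lceil\epsilon d\rceil,\qquad d'=d-3h,\qquad r=\frac{\epsilon d}{32\log(1/\gamma)} .$$
Assumption (3) gives
$$k+d\log d\le32c\,\epsilon^3dr.\tag{13}$$
Call time $s$ *flat* if $a\ge\sqrt r\,b$.

We now run the estimator with help. At a flat time, it makes its next measurement, or returns its output if it has finished. At any other time, we make a *free measurement*, taking $M_{s+1}$ to be a unit top right singular vector of $\overline B_s$. The estimator ignores the free answers, so its output is unchanged.

If $k+d$ free measurements are ever used, we withdraw the help and let the estimator finish. Step 5 shows that this does not happen on the event considered below. In all cases there are at most $2k+d$ measurements.

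When the estimator is about to measure $M_{s+1}$, let $Q$ be the projection onto the span of $M_1,\dots,M_{s+1}$ and the range of $L_{\overline z}^*$. This projection is $\mathcal F_s$-measurable and has rank at most $2k+2d$.

Consider the map $\mathcal J:u\mapsto L_uQ$ from $\mathbb R^d$ to operators with the Hilbert-Schmidt norm. By (10), $\|\mathcal J\|^2\le p/2$. For the standard basis $e_1,\dots,e_d$ we have $\sum_i\|L_{e_i}K\|^2\le\|K\|_F^2$, and hence $\|\mathcal J\|_F^2\le\operatorname{rank}Q$.

Apply (9) with $F=L_{\overline z}$ at every time, and with $F=\mathcal JL_{\overline z}$ before each of the estimator's measurements. At the final time, also apply it with $F=u^TL_{\overline z}$, where $u$ is a unit vector whose span contains $\widetilde x-\overline x$. By a union bound, with probability at least $1-C/d$, the following hold at all the respective times:
$$\big|\|g\|-a\big|\le C\epsilon a+Cb\sqrt{\log d},\qquad \|L_gQ\|_F\le Cb\sqrt{k+d\log d},\qquad |u^Tg|\le Cb\sqrt{\log d}.\tag{14}$$
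The rest of the proof is deterministic on this event.

**Step 4: The effect of one measurement.** First consider a free measurement, so that $a<\sqrt r\,b$. By (13), $\log d\le r$. Hence (11) and (14) give $\|v\|\le C\sqrt r\,b$. Since $r\le d$ and $\gamma$ is small, (12) gives $\tau_s\le4rb^2$ and
$$\tau_s-\tau_{s+1}=\|B_sM_{s+1}\|^2\ge\big(b-\sqrt{2/m}\,\|v\|\big)^2\ge b^2/4 .$$
The equality uses that $M_{s+1}$ is a unit vector in the range of $P_s$. Thus every free measurement satisfies
$$\tau_{s+1}\le e^{-1/(16r)}\,\tau_s.\tag{15}$$

Now let $s$ be flat. By (13), $b\sqrt{\log d}\le\epsilon a$. Then (11), (12) and (14) give
$$\|g\|=(1\pm C\epsilon)a,\qquad \tau_s\le(1+C\epsilon)a^2.\tag{16}$$
Suppose that the estimator makes a measurement at this time. For $c$ small enough, (13) and (14) give $\|L_gQ\|_F^2\le\epsilon^3d\,a^2$. So at most $h$ singular values of $L_gQ$ exceed $\epsilon a$.

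We have $P_{s+1}(I-Q)=I-Q$ and $L_{\overline z}(I-Q)=0$. Therefore
$$\sqrt{m/2}\;B_{s+1}(I-Q)=L_v(I-Q)=-L_g+L_gQ+L_{v+g}(I-Q).$$
By (10) and (11), on a subspace of $\mathbb R^d$ of codimension at most $h$, the adjoint of the right side multiplies lengths by at least
$$\|g\|/\sqrt2-\epsilon a-2\epsilon\|g\|.$$
Together with (16), this proves
$$\sigma_{h+1}(B_{s+1})^2\ge\theta\,\tau_s,\qquad \theta=(1-C\epsilon)/m.\tag{17}$$

**Step 5: The recursion.** Let $t_\ell$ be the time just after the estimator's $\ell$-th measurement, with $t_0=0$. A possibly empty run of free measurements starts at $t_\ell$ and ends at a flat time $s_\ell$. Put $w_\ell=\tau_{s_\ell}$, and set $w_\ell=\alpha^2$ for $\ell<0$. As long as the help has not been withdrawn,
$$\sigma_{h+1}(B_{t_\ell})^2\ge\theta w_{\ell-1},\qquad \tau_{t_\ell}\le w_{\ell-1}.$$
For $\ell\ge1$, this follows from (17) and the monotonicity of $\tau_s$. For $\ell=0$, it follows from (10) and $\|x_{LS}\|\le2\epsilon\alpha$.

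Interlacing for rank one updates now gives
$$\sigma_{h+1+i}(B_{t_\ell+i})^2\ge\theta w_{\ell-1}\qquad(0\le i<d-h).\tag{18}$$
In particular, for $i\le d-2h$,
$$\tau_{t_\ell+i}\ge h\theta w_{\ell-1}\ge\gamma^2w_{\ell-1}.$$
Compare this with (15). If $w_{\ell-1}>0$, then the first $d-2h$ measurements after $t_\ell$ include at most $32r\log(1/\gamma)\le h$ free ones. It follows that $w_\ell\ge\gamma^2w_{\ell-1}$, so positivity holds for all $\ell$ by induction.

Consequently, **any $d'$ consecutive runs contain at most $h$ free measurements in total**. Otherwise the $(h+1)$-th of these would occur within $(d'-1)+(h+1)=d-2h$ steps of the start of the first run. The total number of free measurements is therefore at most $h(1+k/d')<k+d$, and the help is never withdrawn.

The same fact gives $s_\ell-t_{\ell-i}\le i+h$ for $0\le i\le\min(\ell,d'-1)$. By (18),
$$\sigma_{2h+1+i}(B_{s_\ell})^2\ge\theta\,w_{\ell-1-i}\qquad(0\le i<d').$$
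Here the cases $i>\ell$ follow from the case $i=\ell$. Summing over $i$, we obtain
$$w_\ell\ge\theta\sum_{i=1}^{d'}w_{\ell-i}\qquad(0\le\ell\le k).\tag{19}$$

The function $\psi(x)=\alpha^2\Phi_{\theta d'}(x/d')$ is nonincreasing and equals $\alpha^2$ for $x<0$. For $\ell\ge0$,
$$\psi(\ell)=\theta\int_{\ell-d'}^{\ell}\psi(x)\,dx\le\theta\sum_{i=1}^{d'}\psi(\ell-i).$$
By (19) and induction, $w_k\ge\alpha^2\Phi_{\theta d'}(k/d')$.

**Step 6: The output.** At the final time $s_k$, project $\widetilde x-x_{LS}=(\widetilde x-\overline x)-v$ onto $u^\perp$. By (11), (14) and (16),
$$\|\widetilde x-x_{LS}\|\ge\|g\|-|u^Tg|-\|v+g\|\ge(1-C\epsilon)\sqrt{w_k}.$$
Hence $\operatorname{err}(\widetilde x)\ge(1-C\epsilon)\beta\,\Phi_{\theta d'}(k/d')$. We have $\theta d'\ge(1-C\epsilon)\gamma$ and $k/d'\le(1+C\epsilon)k/d$. Lemma 1(a) now gives (4).

To prove (5), let the estimator submit a whole batch at each flat time, and include the whole batch in the range of $Q$. The projection is still $\mathcal F_s$-measurable, so (17) holds at the end of the batch. Let $\ell$ now count batches.

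As before, each run contains at most $h$ free measurements. Their total is at most $(j+1)h<k+d$. By (18), $w_\ell\ge(d-2h)\theta w_{\ell-1}$ for $0\le\ell\le j$. Thus $w_j\ge\alpha^2((1-C\epsilon)\gamma)^{j+1}$, and the same bound on the output gives (5). ∎

### 6.4 Proof of Theorem 4

**The law of the iteration.** Let $\Sigma=A^TA$ and $\Omega_0=\Sigma^{-1/2}A^TS^TSA\Sigma^{-1/2}$. Then $m\Omega_0$ is a standard Wishart matrix with $m$ degrees of freedom. Conditionally on $S$, the matrix $O_1=\Omega_0^{1/2}\Sigma^{1/2}V$ is Haar orthogonal. By orthogonal invariance, $\Omega=O_1^T\Omega_0O_1$ has the law of $\Omega_0$ and is independent of $O_1$. Also $V^T\Sigma V=\Omega^{-1}$.

Use the error coordinates $\zeta=V^{-1}(x-x_{LS})/\|y^\perp\|$, so that $\operatorname{err}(x)=\zeta^T\Omega^{-1}\zeta$. The matrix $SAV$ has orthonormal columns. By (2), the starting point is
$$\zeta_0=\beta\,\xi/\sqrt m-(1-\beta)\,\Omega^{1/2}\vartheta .\tag{20}$$
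Here $\xi$ is standard normal, and $\vartheta=O_1^T\Sigma^{1/2}x_{LS}/\|y^\perp\|$ is uniform on the sphere of radius $\sqrt{\rho(A,y)}$. The variables $\xi,\vartheta,\Omega$ are independent. Since $(1-\beta)^2\rho(A,y)/d\le\beta(1-\beta)/m$,
$$\mathbb E[\zeta_0\zeta_0^T\mid\Omega]\preceq\frac\beta m\max(1,\|\Omega\|)\,I.\tag{21}$$

Put $W=\Omega^{-1}-I$, and let $\Pi_\ell$ be the projection onto the block used at step $\ell$. Since $f$ is quadratic, the update is exactly
$$\zeta_\ell=(I-\Pi_\ell-\Pi_\ell W)\zeta_{\ell-1}-\frac{\widehat\delta}{2\|y^\perp\|}\,\Pi_\ell\operatorname{diag}(\Omega^{-1}),$$
where $\operatorname{diag}(\Omega^{-1})$ is the vector of diagonal entries.

Thus $\zeta_q=T_q\zeta_0+\delta\zeta'$, where $T_q$ is the product of the matrices $I-\Pi_\ell-\Pi_\ell W$. The joint law of $(\Omega,\zeta')$ depends on neither $\delta$ nor the instance. In part (a), $q$ is bounded, so $\zeta'^T\Omega^{-1}\zeta'$ has finite mean for large $d$. Taking $\delta$ small makes the term $\delta\zeta'$ negligible, in mean square for (a) and in probability for (b). We omit it from now on.

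By the Bartlett decomposition, $m\Omega=(D_\chi+N)^T(D_\chi+N)$. Here $N$ is strictly upper triangular with independent standard normal entries, and $D_\chi$ is diagonal with $(D_\chi)_{ii}^2\sim\chi^2_{m-i+1}$. We also have $W=-(\Omega-I)+(\Omega-I)^2\Omega^{-1}$. Standard Gaussian norm and singular value estimates give
$$W=-\frac{N+N^T}{\sqrt m}+E,\qquad \|N\|=O(\sqrt d),\qquad \|E\|=O\Big(\gamma+\sqrt{\tfrac{\log d}{m}}\Big).\tag{22}$$
They also give $\|\Omega^{\pm1}-I\|=O(\sqrt\gamma)$, and the diagonal blocks of $N$ have norm $O(\sqrt{d/J})$. For fixed $J$ and $d\to\infty$, these estimates hold in every fixed moment, and also with probability $1-o(1)$.

**Part (a).** For large $d$, we have $q=jJ+i$ with $0\le i<J$ and $q/J\ge t-1/J-o(1)$. Write $W=W_-+W_+$, where $W_-$ is the strictly block lower triangular part. A full sweep multiplies $\zeta$ by $-(I+W_-)^{-1}W_+$, and $W_-^J=0$.

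Let $\Pi$ be the projection onto the last $J-i$ blocks. The last $i$ steps multiply $\zeta$ by $\Pi$ plus terms of positive degree in $W$. Hence $T_q$ is the sum of $\Pi(-W_+)^j$ and a bounded number of terms of degree between $j+1$ and $q$ in the blocks of $W$.

By (22), $-W_+$ differs from $N/\sqrt m$ by the block diagonal part of $N^T/\sqrt m$ and a term of norm $o(\sqrt\gamma)$. Consequently, in $L^4$,
$$\big\|T_q-m^{-j/2}\,\Pi N^j\big\|\le\big(C_jJ^{-1/2}+o(1)\big)\gamma^{j/2}.\tag{23}$$

The entries of $\Pi N^j$ are sums of products $N_{i_0i_1}\cdots N_{i_{j-1}i_j}$, where $i_0<\dots<i_j$ all lie in the last $J-i$ blocks. Distinct products are orthonormal in $L^2$. Therefore
$$\mathbb E\|\Pi N^j\|_F^2=\binom{d(1-i/J)}{j+1}.$$
This identity also holds for $j=0$. Using (21), (23), the bound $\|\cdot\|_F\le\sqrt d\,\|\cdot\|$ and the Cauchy-Schwarz inequality, we get
$$\mathbb E\operatorname{err}(\widehat x_{GS})\le\frac\beta m\,\mathbb E\Big[\|\Omega^{-1}\|\max(1,\|\Omega\|)\,\|T_q\|_F^2\Big]\le\beta\gamma^{j+1}\left(\frac{(1-i/J)^{j+1}}{(j+1)!}+\frac{C_j}{\sqrt J}+o(1)\right).$$
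Since $1-i/J\le j+1-t+1/J+o(1)$, part (a) follows.

**Part (b).** Let $\omega_\ell\in\mathbb R^{d/J}$ be the error written into the active block at step $\ell$. Let $\omega_{1-J},\dots,\omega_0$ be the blocks of $\zeta_0$. With block indices of $W$ read modulo $J$,
$$\omega_\ell=-\sum_{i=1}^JW_{\ell,\ell-i}\,\omega_{\ell-i}\qquad(\ell\ge1).$$

Define $\widetilde\omega_\ell=e^{\mu\ell/(2J)}\omega_\ell$ for $\ell\ge1$, and $\widetilde\omega_\ell=0$ otherwise. Let $X$ be the strictly lower triangular operator on $\ell^2(\mathbb Z;\mathbb C^{d/J})$ with blocks
$$X_{\ell,\ell-i}=e^{\mu i/(2J)}\,W_{\ell,\ell-i}\qquad(1\le i\le J).$$
When $\|W\|\le1$, the sequence $(I+X)\widetilde\omega$ is supported on $\{1,\dots,J\}$ and has norm at most $C_\gamma\|\zeta_0\|$. We will show that $I+X$ has a bounded lower triangular inverse.

Obtain $X_0$ from $X$ by keeping only the offsets $J/2<i<J$ and replacing $W$ by $-(N+N^T)/\sqrt m$. Write $\Lambda=\log(1/\gamma)$, so that $e^\mu\le\Lambda/\gamma$. We bound separately the offsets $i\le J/2$, the remainder $E$, and the offset $i=J$. With probability $1-o(1)$, this gives
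$$\|X-X_0\|\le C\Big(J(\gamma\Lambda)^{1/4}+J\sqrt{\gamma\Lambda}+\sqrt{\Lambda/J}\Big).\tag{24}$$
The right side tends to zero as $\gamma\to0$. Moreover,
$$\kappa^2:=\frac\gamma J\sum_{i=1}^Je^{\mu i/J}\longrightarrow e^{-\eta}\qquad(\gamma\to0),$$
so we may assume that $\kappa\le e^{-\eta/4}$.

The operator $X_0$ is periodic with period $J$. By the Fourier transform, $\|X_0^s\|=\max_\phi\|X_0(\phi)^s\|$, where $X_0(\phi)$ is the $d\times d$ matrix with blocks
$$X_0(\phi)_{a,a-i}=-e^{(\mu/(2J)-\sqrt{-1}\,\phi)\,i}\,(N+N^T)_{a,a-i}/\sqrt m\qquad(a\in\mathbb Z_J,\ J/2<i<J).$$
No block occurs together with its transpose. The Gaussian blocks are therefore independent square matrices with independent entries.

We use the strong convergence theorem for real Gaussian matrices [15], which extends to matrix coefficients as in [16]. Take finitely many independent real $n_1\times n_1$ matrices with independent $\mathcal N(0,1/n_1)$ entries. As $n_1\to\infty$, the norm of any fixed polynomial in them and their transposes, with fixed matrix coefficients, converges in probability to the norm of the same polynomial in free circular elements and their adjoints.

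Realize these circular elements on the full Fock space as $l_\nu+(l'_\nu)^*$, where all the $l_\nu$ and $l'_\nu$ are isometries with mutually orthogonal ranges. Here $\nu$ runs over the pairs $(a,i)$. The limit of $X_0(\phi)$ is $\mathcal C+\mathcal A$, where
$$\mathcal C=\sum_\nu G_\nu\otimes l_\nu,\qquad \mathcal A=\sum_\nu G_\nu\otimes(l'_\nu)^* .$$
Each $G_{(a,i)}$ is a $J\times J$ matrix with one nonzero entry. This entry is in position $(a,a-i)$ and has squared modulus $(\gamma/J)e^{\mu i/J}$.

Orthogonality of the ranges gives $\mathcal A\mathcal C=0$, together with
$$\|\mathcal C\|^2=\Big\|\sum_\nu G_\nu^*G_\nu\Big\|\le\kappa^2,\qquad \|\mathcal A\|^2=\Big\|\sum_\nu G_\nu G_\nu^*\Big\|\le\kappa^2 .$$
Thus $(\mathcal C+\mathcal A)^s=\sum_{i=0}^s\mathcal C^i\mathcal A^{s-i}$ has norm at most $(s+1)\kappa^s$. This is the usual argument for inequalities of Haagerup type [17].

Choose $s_0=s_0(\eta)$ with $2(s_0+1)e^{-\eta s_0/4}\le1/2$. With probability $1-o(1)$, the map $\phi\mapsto X_0(\phi)$ has norm and Lipschitz constant at most $C_\gamma$. Applying strong convergence on a finite net of values of $\phi$, we find that with probability $1-o(1)$,
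$$\|X_0^s\|\le2(s+1)e^{-\eta s/4}\qquad(s\le s_0).$$
By submultiplicativity, $\sum_{s\ge0}\|X_0^s\|\le C_\eta$.

For $\gamma$ small enough, (24) and a second Neumann series show that $I+X$ has a lower triangular inverse of norm at most $2C_\eta$. The recursion has a unique solution supported on $\ell\ge1$, so
$$\sum_{\ell\ge1}e^{\mu\ell/J}\|\omega_\ell\|^2\le C_{\gamma,\eta}\|\zeta_0\|^2 .$$
The vector $\zeta_q$ consists of the blocks $\omega_{q-J+1},\dots,\omega_q$. Hence $\|\zeta_q\|^2\le C_{\gamma,\eta}e^{-\mu q/J}\|\zeta_0\|^2$.

With probability $1-o(1)$, we have $\|\Omega^{-1}\|\le2$ and, by (20), $\|\zeta_0\|^2\le C\beta\gamma$. Finally, allowing for the dummy variables, $q/J\ge k/(d+2J)-1$. This proves part (b). ∎

### 6.5 Proof of Theorem 5

For part (a), fix a small $\epsilon>0$. Condition (3) holds for all large $d$, and eventually $j\le(1+C\epsilon)k/d<j+1$. Theorem 3 and Lemma 1(b) give
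$$\liminf\frac{R(m,k,\rho)}{\beta\gamma^{j+1}}\ge(1-C\epsilon)^{j+1}\,\frac{\big(j+1-(1+C\epsilon)t\big)^{j+1}}{(j+1)!}.$$
Now let $\epsilon\to0$. The matching upper bound follows from Theorem 4(a) by letting $J\to\infty$.

For part (b), Theorem 4(b) gives
$$\liminf\frac{d\log(1/\Delta)}{k^*(\Delta)}\ge\log(1/\gamma)+\log\log(1/\gamma)-\eta$$
whenever $\gamma$ is small enough in terms of $\eta$. In particular, $k^*(\Delta)=o(d^2)$.

We may therefore apply Theorem 3 with $k=k^*(\Delta)$ and $\epsilon=2\gamma^{1/4}$. Together with Lemma 1(c), it gives
$$\limsup\frac{d\log(1/\Delta)}{k^*(\Delta)}\le(1+C\epsilon)\,\lambda\big((1-C\epsilon)\gamma\big)=\log(1/\gamma)+\log\log(1/\gamma)+o_\gamma(1).$$

The lower bounds allow arbitrary linear measurements, while the upper bounds use only function values. Both parts therefore hold in either model. ∎
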